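# When Does the Substrate Limit the Age-Structured Chemostat?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a bounded supply of substrate keeps the biomass of the age-structured chemostat bounded. We prove that the biomass satisfies an exponential input-to-state estimate with respect to the inlet concentration, uniformly over all dilution inputs and inlet concentrations, if and only if an exponent $\Lambda$ is negative. This exponent is the fastest growth rate of a population whose births occur only while none of the individuals born earlier is feeding. For compactly supported consumption kernels, we give an exact combinatorial condition under which reproduction never contributes to $\Lambda$. For age-independent fertility and mortality, $\Lambda$ is determined by the density in Motzkin's problem of missing differences. Finally, for every growth function with positive slope at zero and every positive constant dilution rate, we construct birth and consumption kernels for which an open set of solutions grows exponentially.

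## 1. Introduction

In a chemostat, a population grows on a limiting substrate that is supplied at a fixed concentration. In the classical model, the substrate and the biomass obey a mass balance. This bounds every solution and is the starting point of the qualitative theory (see [11]).

The age-structured chemostat of Toth and Kot [13] describes reproduction and consumption by two different functions of age, $k$ and $q$, so it has no built-in mass balance. Karafyllis, Theodosis and Krstic [6] proved that it is a forward complete control system without assuming any relation between $k$ and $q$. Their bound on the biomass grows exponentially in time. In the subsequent stability analysis [7], for constant dilution rates, a trapping region is obtained from the assumption $k\le Rq$. This leaves a basic question about the control system of [6]: *does the limiting substrate actually limit the population?*

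The closest earlier results concern other equations. For rational difference equations, Camouzis, Ladas, Palladino and Quinn [2] prove boundedness when every long sequence of numerator delays has a block sum that is a denominator delay. Theorem 2(a) below is a continuous counterpart of that condition. Unbounded solutions of such equations can be obtained by keeping some residue classes exactly equal to zero (see for instance [8]). This device is unavailable here, because the states are positive and cohorts spread from one generation to the next. For the nonlocal Fisher–KPP equation, global bounds are proved in [5] for competition kernels that are positive near the origin.

This paper makes four contributions.

1) We give a necessary and sufficient condition, $\Lambda<0$, for an exponential biomass estimate that is uniform in the dilution input and linear in the inlet concentration. Only the assumptions of [6] are used.

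2) We give conditions on the supports of $k$ and $q$ under which $\Lambda$ reduces to the mortality exponent for all kinetics. They are much weaker than $k\le Rq$, and they are exact when $q$ has compact support.

3) When $\Lambda>0$, $q$ has compact support and the growth function has positive slope at zero, we obtain exponential growth under periodic dilution at every large inlet concentration, after an arbitrarily small change of the kernels. For constant fertility and mortality and one feeding interval, $\Lambda$ is explicit and no change is needed.

4) For suitable kernels, we show that exponential growth occurs even with a constant dilution rate and Monod or Haldane kinetics.

Section 2 describes the model and defines $\Lambda$. The results are stated in Section 3 and proved in Section 4. Section 5 lists what remains open, and the Appendix contains the proofs of three lemmas.

**Notation**

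* $\mathbb R_+=[0,+\infty)$ and $y^+=\max(y,0)$. The Lebesgue measure of a set $E$ is $|E|$, and $1_E$ is its indicator function.
* $f[t]$ is the profile $a\mapsto f(t,a)$, and $(K*x)(t)=\int_0^tK(t-s)x(s)ds$.
* A *population* is a finite non-negative measure $\nu$ on $\mathbb R_+$, with mass $|\nu|$. Densities are identified with measures, $\langle k,\nu\rangle=\int k\,d\nu$, and $\delta_a$ is the unit mass at $a$.
* $\operatorname{supp}q$ is the closure of $\{q>0\}$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. The Model and Its Fasting Exponent

We study the system

$$\frac{\partial f}{\partial t}+\frac{\partial f}{\partial a}=-(\beta(a)+D(t))f,\tag{2.1}$$

$$f(t,0)=\mu(S(t))\langle k,f[t]\rangle,\tag{2.2}$$

$$\dot S=D(t)(S_{in}-S)-\mu(S)\langle q,f[t]\rangle.\tag{2.3}$$

Here $f$ is the age distribution, $S$ the substrate concentration, $S_{in}>0$ the inlet concentration and $D\in L^\infty_{loc}(\mathbb R_+;\mathbb R_+)$ the dilution input. As in [6], the functions $\mu,\beta,k,q:\mathbb R_+\to\mathbb R_+$ are bounded and continuous, and $k,q\not\equiv0$. Such kernels $k,q$ are called *admissible*. Moreover, $\mu\in C^1$, $\mu(0)=0$ and $\mu(S)>0$ for $S>0$. We set

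$$M=\sup_{S\ge0}\mu(S),\qquad \Pi(a,t)=\exp\Big(-\int_a^{a+t}\beta\Big),\qquad \Pi(t)=\Pi(0,t),\qquad K=k\Pi,\qquad Q=q\Pi .$$

The state space $X\subset L^1(\mathbb R_+)\times(0,S_{in})$ consists of the pairs $(f,S)$ for which $f$ is positive, continuous, tends to zero at infinity and satisfies $f(0)=\mu(S)\langle k,f\rangle$. It carries the metric of $L^1\times\mathbb R$.

We use the following facts from [6, Theorems 1 and 2, Lemma 1]. Every initial state and input give a unique global weak solution. It depends continuously on the initial state, uniformly on bounded time intervals. The weak form of (2.1) is equivalent to

$$f(t,a)=\begin{cases}f_0(a-t)\,\Pi(a-t,t)\,e^{-\int_0^tD},&a\ge t,\\ f(t-a,0)\,\Pi(a)\,e^{-\int_{t-a}^tD},&a<t.\end{cases}\tag{2.4}$$

**Definition 1:** *The chemostat is substrate-limited if there are $C,\sigma>0$ such that, for every $S_{in}>0$, every input and every initial state,*

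$$\|f[t]\|_1\le Ce^{-\sigma t}\|f_0\|_1+CS_{in}\quad\text{for all }t\ge0.\tag{2.5}$$

*For a given $S_{in}$, an input produces growth at rate $\lambda>0$ if $\inf_{t\ge0}e^{-\lambda t}\|f[t]\|_1>0$ for all initial states in a non-empty open subset of $X$.*

We now remove the dilution and replace $\mu(S(t))$ by an arbitrary measurable function $m:\mathbb R_+\to[0,M]$. For an initial population $\nu$, the birth rate $x$ solves the linear Volterra equation

$$x=m\,(h_\nu+K*x),\qquad h_\nu(t)=\int k(a+t)\Pi(a,t)\,\nu(da).\tag{2.6}$$

The biomass and the substrate uptake are

$$N(t;m,\nu)=\int\Pi(a,t)\nu(da)+(\Pi*x)(t),\qquad u(t)=m(t)\Big(\int q(a+t)\Pi(a,t)\nu(da)+(Q*x)(t)\Big).\tag{2.7}$$

**Definition 2:** *A closed, possibly empty, set $E\subseteq\mathbb R$ is a fasting set if $q(t-s)=0$ for all $s\le t$ in $E$. The fasting exponent is*

$$\Lambda=\lim_{T\to\infty}\frac{\ln\Phi(T)}{T},\qquad \Phi(T)=\sup\{N(T;M1_E,\nu):E\text{ a fasting set},\ |\nu|=1\}.\tag{2.8}$$

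An individual born at a time in $E$ does not feed at any time in $E$. Translates of fasting sets are fasting sets, so $\Phi$ is submultiplicative and the limit exists, as for the joint spectral radius [9]. It is finite and depends on $\mu$ only through $M$. The choice $E=\emptyset$ gives

$$\Lambda\ge\Lambda_0:=\lim_{T\to\infty}\frac1T\ln\sup_{a\ge0}\Pi(a,T),\qquad\text{where }\Lambda_0\le-\inf\beta\le0 .$$

**Definition 3:** *A fasting lineage is a finite or infinite sequence $t_0<t_1<\cdots$ with $k(t_{i+1}-t_i)>0$ for all $i$ and $t_j-t_i\notin\operatorname{supp}q$ for all $i\le j$. Its duration is $\sup_j(t_j-t_0)$. It is periodic if it is infinite and $t_{i+p}=t_i+P$ for some $p\ge1$, $P>0$ and all $i$.*

## 3. Main Results

The first theorem characterizes the substrate-limited chemostats.

**Theorem 1:** *(a) For every $\lambda>\Lambda$ there is $C>0$ such that, for every $S_{in}>0$, every input, every initial state and all $t\ge0$,*

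$$\|f[t]\|_1\le Ce^{\lambda t-\int_0^tD}\|f_0\|_1+CS_{in}\Big(1+\lambda^+\int_0^te^{\lambda(t-s)-\int_s^tD}ds\Big).\tag{3.1}$$

*The same estimate holds for all admissible kernels sufficiently close to $k,q$ in the supremum norm.*

*(b) The chemostat is substrate-limited if and only if $\Lambda<0$.*

By (3.1), no solution has an exponential growth rate above $\Lambda^+$. Also, for any fixed $d>\Lambda$, an estimate of the form (2.5) holds for all inputs with $D(t)\ge d$. In particular, if $\Lambda=\Lambda_0$, every input that is bounded away from zero gives bounded solutions. The next theorem tells us when this happens for all kinetics.

**Theorem 2:** *(a) If the durations of all fasting lineages have a common finite bound, then $\Lambda=\Lambda_0$ for every $\mu$.*

*(b) Let $q$ have compact support. Then $\Lambda=\Lambda_0$ for every $\mu$ if and only if there is no periodic fasting lineage. If there is one, then $\Lambda\to+\infty$ as $M\to+\infty$.*

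**Remark 1:** Part (a) applies in each of the following cases:

* $\{k>0\}\subseteq\operatorname{supp}q$. This includes the assumption $k\le Rq$ of [7].
* $0\in\operatorname{supp}q$, with no restriction on $k$.
* $k$ vanishes outside $[0,A]$, and $q$ is positive on some interval longer than $A$, however far away that interval lies.

Theorem 1(b) concerns uniformity in $S_{in}$. The next result shows that $\Lambda$ also governs robust boundedness of individual solutions at a fixed large $S_{in}$.

**Theorem 3:** *Let $\mu'(0)>0$, let $q$ have compact support and let $0<\lambda<\Lambda$. For every $\varepsilon>0$ there are admissible kernels $\tilde k,\tilde q$, within $\varepsilon$ of $k,q$ in the supremum norm, with the following property. For every sufficiently large $S_{in}$, some periodic piecewise constant input produces growth at rate $\lambda$ in the chemostat with kernels $\tilde k,\tilde q$.*

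For age-independent fertility and mortality, the threshold is determined by

$$\Theta(q)=\lim_{T\to\infty}T^{-1}\sup\{|E\cap[0,T]|:E\text{ a fasting set}\}.$$

This is the maximal density of a set of reals with no difference in $\{q>0\}$. Computing it is the continuous form of Motzkin's problem (see [1], [3]).

**Corollary 1:** *Let $k\equiv k_0$ and $\beta\equiv\beta_0$. Then $\Lambda=Mk_0\Theta(q)-\beta_0$. If $\{q>0\}=(b_1,b_2)$ with $0<b_1<b_2<\infty$, then*

$$\Lambda=\frac{Mk_0b_1}{b_1+b_2}-\beta_0.\tag{3.2}$$

*In this case, if $\mu'(0)>0$ and $0<\lambda<\Lambda$, the conclusion of Theorem 3 holds with $\tilde k=k$ and $\tilde q=q$.*

The inputs in Theorem 3 stop the supply while the large cohorts feed. With a constant input the supply never stops. Individuals are then born at unwanted times, and they later eat the substrate that the large cohorts need in order to reproduce. Exponential growth is nevertheless possible.

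**Theorem 4:** *Let $\mu'(0)>0$. For every $\beta$, every $S_{in}>0$, every constant $D>0$ and every $\lambda>0$, there are compactly supported admissible kernels $k,q$ for which the constant input $D$ produces growth at rate $\lambda$.*

Thus the assumptions of [6] do not guarantee a bounded trapping region, even without control.

## 4. Proofs

We first collect some properties of the linear system and state three lemmas. Theorems 1–3 and Corollary 1 are deduced from them. The proof of Theorem 4 is independent and comes last.

System (2.6), (2.7) is linear in $\nu$ and monotone in $m$, $\nu$ and $k$. It can be restarted at any time from the current population. For $s\le t$,

$$e^{-\|\beta\|_\infty(t-s)}N(s)\le N(t)\le e^{M\|k\|_\infty(t-s)}N(s).\tag{4.1}$$

For fixed $T$, Gronwall's inequality and dominated convergence applied to (2.6) give two continuity properties of $N(T)$ and $\int_0^Tu$.

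**(C1)** Both converge when $m_n\to m$ in $L^1(0,T)$ and $\nu_n\to\nu$ against bounded continuous functions.

**(C2)** Both are Lipschitz functions of $(m,k,q)\in L^1(0,T)\times L^\infty\times L^\infty$ for kernels in a bounded set, uniformly for $|\nu|=1$.

Let $(f,S)$ solve (2.1)–(2.3) and set $w(t)=\exp\int_0^tD$. By (2.3) and (2.4), the linear system with $m=\mu(S)$ and $\nu=f_0$ satisfies

$$N(t)=w(t)\|f[t]\|_1,\qquad u=\frac{d}{dt}\big(w\,(S_{in}-S)\big)\ \text{ a.e.}\tag{4.2}$$

When $\mu'(0)>0$ and $S_{in}$ is fixed, we choose $\gamma,\Gamma>0$ with $\gamma S\le\mu(S)\le\Gamma S$ on $[0,S_{in}]$.

The following lemmas are proved in the Appendix. The first replaces the missing mass balance. It is an output-to-state estimate in the spirit of [12], with the uptake as output.

**Lemma 1:** *For every $\lambda>\Lambda$ there is $C>0$ such that, for all $m$, $\nu$ and $t\ge0$,*

$$N(t)\le Ce^{\lambda t}|\nu|+C\int_0^te^{\lambda(t-s)}u(s)ds.\tag{4.3}$$

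*The same estimate holds for all admissible kernels sufficiently close to $k,q$.*

**Lemma 2:** *Let $\Psi(T)$ be the supremum of $N(T;M1_E,\delta_0)$ over the fasting sets $E$ that have $0$ as a density point, with $\Psi=0$ if there are none. If $\lambda\ge\Lambda_0$ and $\Psi(T)=O(e^{\lambda T})$, then $\Lambda\le\lambda$.*

**Lemma 3:** *Let $\mu'(0)>0$, $\inf k>0$ and $\lambda>0$, and let $q$ have compact support. Let $E=\bigcup_{i\in\mathbb Z}[l_i,r_i]$, where $l_i<r_i<l_{i+1}$, $l_{i+p}=l_i+P$ and $r_{i+p}=r_i+P$. Suppose that for some $h_0>0$:*

*(E1) $q(t-s)=0$ whenever $t\in E$, $s\in E+[0,h_0]$ and $s\le t$;*

*(E2) for each $i$ there is $i'\le i$ such that $q>0$ on $r_i-l_{i'}+(0,h_0)$;*

*(E3) $\inf_{|\nu|=1}N(P;M1_{E-s},\nu)>e^{\lambda P}$ for some $s\in\mathbb R$.*

*Then, for every sufficiently large $S_{in}$, a periodic piecewise constant input produces growth at rate $\lambda$.*

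**Proof of Theorem 1:** Let $v=w(S_{in}-S)$, so that $0<v<wS_{in}$. By (4.2),

$$\int_0^te^{\lambda(t-s)}u(s)ds=v(t)-e^{\lambda t}v(0)+\lambda\int_0^te^{\lambda(t-s)}v(s)ds .$$

Substituting in (4.3) and dividing by $w(t)$ proves (a). If $\Lambda<0$, choosing $\lambda\in(\Lambda,0)$ gives (2.5).

Conversely, suppose that (2.5) holds. We claim that, with the same $C,\sigma$, and for all $m,\nu$ and $T,L>0$,

$$\frac{L\,N(T)}{1+L\int_0^Tu}\le Ce^{-\sigma T}L|\nu|+C.\tag{4.4}$$

Assume first that $m=\mu(S)$ for some $S\in C^1([0,T];(0,\infty))$. Assume also that $\nu$ has a positive continuous density $g_0$ that vanishes at infinity and satisfies $g_0(0)=m(0)\langle k,g_0\rangle$. Let $g[t]$ be the density of the linear system at time $t$. The birth rate $x$ is continuous. It is also positive, since at its first zero $g[t]$ would be positive almost everywhere. Hence $u$ has a positive minimum on $[0,T]$. For large $S_{in}$, define

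$$w(t)=\frac{S_{in}-S(0)+LS_{in}\int_0^tu}{S_{in}-S(t)},\qquad\text{so that}\qquad \dot w=\frac{LS_{in}u+w\dot S}{S_{in}-S}.$$

As $S_{in}\to\infty$, we have $w\to1+L\int_0^tu$ uniformly. Therefore $D=\dot w/w$ is positive for large $S_{in}$. The pair $(LS_{in}\,g/w,\,S)$ satisfies (2.2)–(2.4) with this input, so it is the weak solution on $[0,T]$. Dividing (2.5) by $S_{in}$ and letting $S_{in}\to\infty$ gives (4.4).

The general case of (4.4) follows from (C1). Indeed, $\mu$ takes every value in $(0,M)$, so the functions $\mu(S)$ are $L^1$-dense among the functions $m$. Every population is a limit of positive continuous densities $g$ vanishing at infinity. To enforce the boundary condition, replace $g$ by

$$(1-\psi)g+\frac{m(0)\langle k,(1-\psi)g\rangle}{1-m(0)\langle k,\psi\rangle}\,\psi,\qquad \psi(a)=(1-a/\epsilon)^+,\tag{4.5}$$

which tends to $g$ in $L^1$ as $\epsilon\to0$.

Letting $L\to\infty$ in (4.4), we find that $N(T)\le Ce^{-\sigma T}|\nu|$ whenever $u\equiv0$. With $m=0$ this gives $\Lambda_0\le-\sigma$. We also have $u\equiv0$ when $\nu=\delta_0$ and $m=M1_E$ for a fasting set $E\ni0$, because $x$ vanishes outside $E$. Thus $\Psi(T)\le Ce^{-\sigma T}$, and Lemma 2 gives $\Lambda\le-\sigma$. ◁

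**Proof of Theorem 2:** Let $E$ be a fasting set having $t_0=0$ as a density point. Iterating (2.6) gives

$$N(T;M1_E,\delta_0)=\sum_{n\ge0}M^n\int_{\substack{0<t_1<\dots<t_n<T\\ t_1,\dots,t_n\in E}}\Pi(T-t_n)\prod_{i=1}^nK(t_i-t_{i-1})\,dt_1\cdots dt_n.\tag{4.6}$$

If $s\le t$ are density points of $E$, then $E-E$ contains a neighborhood of $t-s$, by Steinhaus' argument. Hence $t-s\notin\operatorname{supp}q$. Up to null sets, only fasting lineages therefore contribute to (4.6).

Let $z=M\|k\|_\infty$, and define a measure on $\mathbb R_+$ by

$$\xi(I)=\sum_{n\ge0}z^n\big|\{(t_1,\dots,t_n):(0,t_1,\dots,t_n)\text{ is a fasting lineage},\ t_n\in I\}\big|.$$

Then $\xi([0,t])\le e^{zt}$ and $\Psi(T)\le\int_{[0,T]}\Pi(T-t)\xi(dt)$. For $\lambda>\Lambda_0$ we have $\Pi(t)\le Ce^{\lambda t}$. By Lemma 2, it follows that $\Lambda=\Lambda_0$ provided that

$$\int e^{-\lambda t}\xi(dt)<\infty\quad\text{for every }\lambda\in\mathbb R.\tag{4.7}$$

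Under the assumption of (a), $\xi$ has compact support, so (a) is proved.

For (b), suppose first that there is no periodic fasting lineage. By (a), we may assume that $0\notin\operatorname{supp}q$. Then $k$ has compact support. Otherwise $t_i=iP$, with $k(P)>0$ and $P>\max\operatorname{supp}q$, would be a periodic fasting lineage. Choose $\tau$ so that both supports lie in $[0,\tau)$.

Let $\Omega$ be the set of non-empty finite subsets of $[0,\tau)$. On the $n$-point subsets, listed in increasing order, put $z^n$ times Lebesgue measure. The total mass of $\Omega$ is $e^{z\tau}-1$. Set $J(\omega,\omega')=1$ if $\omega\cup(\tau+\omega')$ is a fasting lineage, and $J(\omega,\omega')=0$ otherwise. This kernel defines a Hilbert–Schmidt operator $\mathcal J$ on $L^2(\Omega)$. For $n\ge2$,

$$\operatorname{tr}\mathcal J^n=\int_{\Omega^n}J(\omega_1,\omega_2)\cdots J(\omega_n,\omega_1)\,d\omega_1\cdots d\omega_n .$$

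The integrand vanishes identically. Otherwise, placing $\omega_1,\dots,\omega_n$ periodically in consecutive blocks of length $\tau$ would give a periodic fasting lineage, since points of non-adjacent blocks differ by more than $\tau$.

Thus all powers of the trace class operator $\mathcal J^2$ have trace zero. Its Fredholm determinant is identically $1$, so it has no non-zero eigenvalue (see [4], [10]). Hence $\|\mathcal J^j\|^{1/j}\to0$. A fasting lineage cannot skip a block, so for $j\ge1$,

$$\xi\big([j\tau,(j+1)\tau)\big)\le e^{z\tau}\,(1,\mathcal J^{j-1}1)_{L^2(\Omega)} .$$

This proves (4.7).

Finally, let $(t_i)$ be a periodic fasting lineage with $t_0=0$. Its differences form a locally finite set that avoids the compact set $\operatorname{supp}q$. For small $h>0$, the intervals $[t_i-h,t_i+h]$ are therefore disjoint, their union $E$ is a fasting set, and $K(t-s)\ge c>0$ for $s,t$ in consecutive intervals. By (4.6),

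$$N(nP+h;M1_E,\delta_0)\ge(2hcM)^{np}\,\Pi(2h).$$

Hence $\Lambda\ge(p/P)\ln(2hcM)$, with $h$ and $c$ independent of $M$. ◁

**Proof of Theorem 3:** We may assume that $\varepsilon<\|q\|_\infty$. Replace $k$ by $\tilde k=k+\varepsilon$, which does not decrease $\Lambda$. Fix $\lambda'\in(\lambda,\Lambda)$. By Lemma 2, there are arbitrarily large $T$ and fasting sets $E_0\subseteq[0,T]$ with $0\in E_0$ and

$$N(T;M1_{E_0},\delta_0)\ge e^{\lambda'T}.$$

Let $\operatorname{supp}q\subseteq[0,b]$. Choose $\Delta\in(0,1]$ so that $|q(a)-q(a')|\le\varepsilon$ for $|a-a'|\le3\Delta$. We call the intervals $[j\Delta,(j+1)\Delta]$ *cells*. Let $P$ be the first multiple of $\Delta$ above $T+b+1$. Then $E_0+P\mathbb Z$ is a fasting set. Let $E_1$ be the union of the cells that meet it, and let $Y=E_1-E_1$.

The set $Y$ is a symmetric $P$-periodic union of cells containing $[-\Delta,\Delta]$. Every $a\ge0$ within $\Delta$ of $Y$ is within $3\Delta$ of a zero of $q$, so $(q(a)-\varepsilon)^+=0$. In particular, $Y\ne\mathbb R$.

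Let $E$ be maximal among the $P$-periodic unions of cells with $E\supseteq E_1$ and $E-E=Y$. Denote its components by $[l_i,r_i]$. Adding the cells $[r_i,r_i+\Delta]+P\mathbb Z$ would create a difference outside $Y$. Hence there is a cell $[s,s+\Delta]\subseteq E$ with $r_i-s+[-\Delta,\Delta]\not\subseteq Y$. Since $r_i-[s,s+\Delta]\subseteq Y$, we obtain

$$\big(r_i-s+(0,\Delta)\big)\cap Y=\emptyset .$$

It follows that $[s-\Delta,s]\not\subseteq E$, so $s=l_{i'}$ for some $i'$. By periodicity we may take $0<r_i-l_{i'}\le P$.

Define $\tilde q=(q-\varepsilon)^++\vartheta$, where $\vartheta$ is continuous, takes values in $[0,\varepsilon]$, and is positive exactly on the finitely many intervals $r_i-l_{i'}+(0,\Delta/2)$. Then $\|\tilde q-q\|_\infty\le\varepsilon$. Conditions (E1) and (E2) hold for $\tilde q$ with $h_0=\Delta/2$.

To check (E3), start with any population of mass one at time $-\Delta$. Since $[-\Delta,0]\subseteq E$ and $\tilde k\ge\varepsilon$, the ages in $[0,\Delta]$ carry mass at least $c$ at time $0$. For such an age $a$,

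$$\Pi(a,t)\ge e^{-\|\beta\|_\infty}\Pi(t),\qquad \tilde k(a+t)\ge\varepsilon\,\tilde k(t)/\|\tilde k\|_\infty .$$

Hence $N(T;M1_E,\delta_a)\ge c\,N(T;M1_{E_0},\delta_0)$. By (4.1), the mass at time $P-\Delta$ is at least $ce^{\lambda'T}$, with $c$ independent of $T$ and of the initial population. This exceeds $e^{\lambda P}$ for large $T$, and Lemma 3 applies. ◁

**Proof of Corollary 1:** Here $\dot N=(k_0m-\beta_0)N$, which gives the first formula.

Let $\{q>0\}=(b_1,b_2)$. The set $[0,b_1]+(b_1+b_2)\mathbb Z$ is a fasting set, so $\Theta(q)\ge b_1/(b_1+b_2)$. Conversely, let $E\ni0$ be a fasting set. Then

$$E\cap[0,b_1+b_2]=E'\cup(b_2+E''),\qquad E',E''\subseteq[0,b_1].$$

If $s<t$ belong to $E'\cap E''$, then $s+b_2-t\notin(b_1,b_2)$, so $t-s\ge b_2-b_1$. Thus $E'\cap E''$ is finite and $|E'|+|E''|\le b_1$. By translation, a fasting set has measure at most $b_1$ in every interval of length $b_1+b_2$. This proves (3.2).

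The last assertion is Lemma 3 with $E=[0,b_1]+(b_1+b_2+h_0)\mathbb Z$, $i'=i$ and $h_0>0$ small. ◁

**Proof of Theorem 4:** We construct a cycle of three large cohorts. One of them trims the edges of all three by feeding. The other births are suppressed in a hierarchy that prevents them from starving the large cohorts.

*Slots.* Slot $n$ is the time interval $100n+[-50,50]$. All congruences below are modulo $21$. Define

$$W=\{0,2,5\},\qquad V_1=\{3,7,18\},\qquad V_2=\{4,8,16\},\qquad J_1=\{7,13,22\},\qquad J_2=\{4,6,11\},$$

and let $V_0$ consist of the residues outside $W\cup V_1\cup V_2$. Slots with residue in $W$ are called *windows*. The following properties are checked directly.

(R1) The nine sums in $W+\{2,3,16\}$ are distinct and make up $W\cup V_1\cup V_2$.

(R2) $W-W=\{0,2,3,5,16,18,19\}$.

(R3) $V_i\subseteq W+J_i$ for $i=1,2$. Every $n\in V_0$ lies in $W+j$ for some $j\notin W-W$: take $j\equiv n$, or $j=17$ if $n\equiv19$.

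(R4) $W-V_1=\{2,3,5,8,14,16,18,19,20\}$ avoids $J_1\cup J_2$, and $W-V_2=\{1,5,7,10,13,15,17,18,19\}$ avoids $J_2$.

*Kernels.* Let $\varphi(y)=(2-|y|)^+$ and $\chi(y)=\min(1,(56-|y|)^+)$. Define $k$ and $q$ by

$$e^{-Da}K(a)=\kappa\sum_{j\in\{2,3,16\}}\varphi(a-100j),\qquad e^{-Da}Q(a)=\sum_{j=2}^{22}Q_j(a-100j),$$

where

$$Q_j(y)=\chi(y)\cdot\begin{cases}(|y|-4)^+,&j=2,5,\\ (|y|-6)^+,&j=21,\\ 0,&j=3,16,18,19,\\ L^i,&j\in J_i,\ i=1,2,\\ 1,&\text{otherwise.}\end{cases}$$

We use the constants

$$c_0=\gamma DS_{in}e^{-3(D+\Gamma)},\qquad \theta=\frac{c_0}{20M}\le\frac1{20},\qquad\theta'=\frac{\theta^2}{576},\qquad C_0=\frac{\Gamma S_{in}(1+D)}{\gamma},$$

$$C_1=20M\kappa,\qquad C_2=4\kappa C_0C_1^3,\qquad \eta=L^{-3}.$$

The parameters $\kappa$, $L$ and $B_*$ will be chosen large, in this order.

Take $t=50$ as the initial time. Let $x(t)=f(t,0)$, extended to earlier times by $f_0(a)=x(50-a)e^{-Da}\Pi(a)$. Write $x_n(y)=x(100n+y)$. At time $t=100n+y$, formula (2.4) gives

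$$G:=\langle k,f[t]\rangle=\kappa\sum_{j\in\{2,3,16\}}\int\varphi(y-z)x_{n-j}(z)dz,$$

$$H:=\langle q,f[t]\rangle=\sum_{j=2}^{22}\int Q_j(y-z)x_{n-j}(z)dz,$$

and $x=\mu(S)G$. For $|y|\le51$, these integrals involve only the slots $n-23,\dots,n-1$.

Since $\dot S\le DS_{in}-\gamma HS$, we have for $0<\epsilon\le1$:

$$H\ge H_0>0\text{ on }[t-\epsilon,t]\quad\Longrightarrow\quad\mu(S(t))\le \frac{C_0}{\epsilon H_0}.\tag{4.8}$$

*Induction hypotheses.* For $n\ge1$, let $\epsilon_n=1/(32n^2)$ and $\rho_n=4(\epsilon_1+\dots+\epsilon_n)<1/4$. Let $\rho_n=0$ for $n\le0$. Denote by $n'$ the last window before slot $n$. For a window $n$, put $r_n=3$ if $n\equiv0$ and $r_n=1$ otherwise. Its *cohort* is the interval $|y|\le r_n+\rho_n$. Let $B_n$ be the integral of $x_n$ over the cohort, and let $d=r_n-\rho_n-|y|$.

We prove the following statements for $|y|\le50$.

(H1) For a window, $B_n>B_*e^{100\lambda n}$ and $B_{n'}<B_n<C_1B_{n'}$.

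(H2) Where $d\ge0$, we have $x_n>\theta B_nd^2$ if $n\equiv5$, and $x_n>\theta'B_nd^5$ if $n\equiv0$.

(H3) For a window, $x_n<B_n^{1/2}$ if $|y|\ge r_n+\rho_n$, and $x_n<\eta$ if $|y|\ge6-r_n+\rho_n$.

(H4) For $n\in V_0$, $x_n<\eta$. For $n\in V_i$ with $i=1,2$, we have $x_n<C_2L^{-i}$, and $x_n<\eta$ if $|y|\ge10$.

For the initial history, take the constant $\eta/2$ and add a large multiple of $(r_n-|y|)^+$ in each window $-37\le n\le0$. Choose the masses to increase slowly. Then (H1)–(H4) hold for $-22\le n\le0$. Choose $S_0\le1/B_0$ in $(0,S_{in})$ with $\mu(S_0)G(50)<\eta/2$. Lower $x$ continuously on $[49,50]$, keeping it positive, so that $x(50)=\mu(S_0)G(50)$. This does not change $G(50)$, and it gives a state in $X$.

Now let $n\ge1$ and assume (H1)–(H4) for the preceding 23 slots. Write $B=B_{n'}$, $\rho=\rho_{n-1}$ and $\epsilon=\epsilon_n$. These slots contain at most four cohorts, with masses in $[C_1^{-3}B,B]$. Outside the cohorts, $x\le B^{1/2}$. Since $B>B_*e^{100\lambda(n-16)}$,

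$$\epsilon^{-8}B^{-1/2}\to0\quad\text{as }B_*\to\infty,\text{ uniformly in }n\ge1.\tag{4.9}$$

Constants in $O(\cdot)$ are independent of $n$ and $B_*$.

**Fact 1:** *In slot $n$ we have $G\le3\kappa B$. Moreover, $G\le12\kappa B^{1/2}$ if $n\in V_0$, or if $|y|\ge10$, or if $n$ is a window and $|y|\ge6-r_n+\rho$.*

Proof of Fact 1: Since $\int\varphi=4$, points outside the cohorts contribute at most $12\kappa B^{1/2}$. By (R1), at most one cohort contributes, and none does if $n\in V_0$. If this cohort lies in slot $n-j$, its contribution is at most $2\kappa B$ and vanishes for $|y|\ge r_{n-j}+2+\rho$. When $n$ is a window, $n-j=n'$ and $r_{n'}+2\le6-r_n$.

**Fact 2:** *If $n$ is not a window, then (H4) holds.*

Proof of Fact 2: Let $n\in V_i$ with $i\in\{0,1,2\}$. By (R3), there is a window $n-j$ with $Q_j\ge L^i\chi$. Hence $H\ge L^iC_1^{-3}B$ for $|y|\le51$, and (4.8) gives

$$x_n\le C_0C_1^3L^{-i}G/B .$$

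Now apply Fact 1 and (4.9). For $n=1\in V_0$ and $t\in[50,51]$, use instead $S\le S_0+DS_{in}C_1^3/(\gamma B)=O(1/B)$.

From now on, $n$ is a window.

**Fact 3:** *(H3) holds with $B$ in place of $B_n$.*

Proof of Fact 3: Choose $j\in\{2,5,21\}$ with $n-j\equiv0$. Then $Q_j(y)=\chi(y)(|y|-r_n-3)^+$. Let

$$r_n+\rho+3\epsilon\le y\le51,\qquad -3+\rho+\epsilon\le z\le-3+\rho+2\epsilon .$$

Then $Q_j(y-z)\ge\epsilon$, and (H2) gives $x_{n-j}(z)\ge\theta'C_1^{-3}B\epsilon^5$. Thus $H\ge\theta'C_1^{-3}B\epsilon^7$. The same bound holds with $y$ replaced by $-y$. By (4.8), $\mu(S)=O(\epsilon^{-8}/B)$ for $r_n+\rho_n\le|y|\le50$.

Fact 1 now gives $x_n=O(\epsilon^{-8})$ in this range, and $x_n=O(\epsilon^{-8}B^{-1/2})$ for $|y|\ge6-r_n+\rho_n$. The claim follows from (4.9).

**Fact 4:** *Where $d\ge0$, we have $H\le1$ and $\mu(S)\ge c_0d$.*

Proof of Fact 4: In this proof, $C$ is an absolute constant. Points where $x<\eta$ contribute at most $CL^2\eta=C/L$ to $H$. At all other contributing points, $|z|\le10$ and $n-j\in W\cup V_1\cup V_2$.

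If $n-j\in V_i$ with $i=1,2$, then $Q_j\le CL^{i-1}$ by (R4). By (H4), the contribution is at most $CC_2/L$.

If $n-j$ is a window, then by (R2) either $Q_j=0$ or $j\in\{2,5,21\}$. By (H3), $x_{n-j}(z)\ge\eta$ implies

$$|y-z|<6-r_{n-j}+r_n .$$

The right side equals $4$ for $j=2,5$ and $6$ for $j=21$. Hence $Q_j(y-z)=0$.

Therefore $H\le C(1+C_2)/L\le1$ for large $L$. Consequently $\dot S\ge DS_{in}-(D+\Gamma)S$ on the interval $|y|\le r_n-\rho_n$. Integrating over the preceding $d\le3$ time units gives $\mu(S)\ge c_0d$.

**Fact 5:** *(H1) and (H2) hold.*

Proof of Fact 5: By Fact 1, $B_n\le6.5\cdot3M\kappa B<C_1B$. For $d\ge0$, we bound $G$ from below by the contribution of cohort $n'$.

* If $n\equiv5$, then $\varphi(y-z)\ge d$ on that whole cohort. Thus $x_n\ge c_0\kappa Bd^2$.
* If $n\equiv0$ and $y\ge0$, take $z=1-\rho_n-v$ with $0\le v\le d/4$. Then $z\ge0$, $x_{n'}(z)\ge\theta Bv^2$, and $\varphi(y-z)=\varphi(2-d+v)\ge d/3$. Thus $x_n\ge c_0\kappa\theta Bd^5/576$. The case $y\le0$ is symmetric.
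* If $n\equiv2$, take $|z|\le1/2$. Then $x_{n'}(z)\ge\theta'B$ and $\varphi(y-z)\ge1/2$. Thus $x_n\ge c_0\kappa\theta'Bd/2$.

Since $\kappa B>B_n/(20M)$ and $x>0$, the first two cases give (H2). In all three cases, integration gives $B_n\ge c\kappa B$, where $c$ depends only on $c_0$ and $M$. Choosing $c\kappa>e^{1600\lambda}$ gives (H1), because $n-n'\le16$.

As $B<B_n$, Fact 3 gives (H3), and the induction is complete. At any time, the last completed cohort has age at most $1700$. Hence (2.4) and (H1) give $\|f[t]\|_1\ge ce^{\lambda t}$.

Finally, (H1)–(H4) for $1\le n\le23$ are finitely many strict inequalities on compact sets. The birth rate $\mu(S)\langle k,f\rangle$ depends continuously on the initial state, uniformly on bounded time intervals, and $B_0$ is continuous in $f_0$. These inequalities therefore persist on a neighborhood of the initial state in $X$. For every state in that neighborhood, the induction continues from $n=24$. ◁

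## 5. Conclusions

The exponent $\Lambda$ decides exactly whether the substrate limits the age-structured chemostat uniformly in the input and the inlet concentration. The growing solutions are not physical predictions. They identify kernels for which the absence of a mass balance matters, and Theorem 2 gives conditions on the supports that exclude such kernels.

Two questions remain open. Outside the case of Corollary 1, we have not determined when $\Lambda>0$ gives unbounded solutions at a fixed $S_{in}$ without a perturbation of the kernels. We also do not know the exact boundedness criterion for a constant dilution rate, since the kernels of Theorem 4 are specially tuned.

# Appendix

**Proof of Lemma 1:** Choose $T$ and $\alpha$ with $\Phi(T)<\alpha<e^{\lambda T}$. We claim that for some $C'>0$ and all $m,\nu$,

$$N(T)\le\alpha|\nu|+C'\int_0^Tu.\tag{A1}$$

Otherwise there are $m_n$ and $\nu_n$ with $|\nu_n|=1$ and $N_n(T)>\alpha+n\int_0^Tu_n$. By (4.1), $\int_0^Tu_n\to0$ and $x_n\le Cm_n$. After passing to a subsequence, $h_{\nu_n}\to h$ and $x_n\to x$ weak-$*$ in $L^\infty(0,T)$. The convolutions $K*x_n$ and $Q*x_n$ then converge pointwise and boundedly. Therefore

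$$\int_0^Tx\,(Q*x)=\lim_n\int_0^Tx_n\,(Q*x_n)\le C\lim_n\int_0^Tu_n=0.\tag{A2}$$

Let $E$ be the support of the measure $x(t)dt$. If $q(t-s)>0$ for some $s\le t$ in $E$, continuity of $q$ would make the left side of (A2) positive. Hence $E$ is a fasting set.

Passing to the limit in $x_n\le M(h_{\nu_n}+K*x_n)$, and using $x=0$ a.e. outside $E$, we obtain

$$x\le M1_E(h+K*x).$$

Let $y_n$ be the birth rate for the data $(M1_E,\nu_n)$. Along a further subsequence, $y_n\to y$ weak-$*$, where $y=M1_E(h+K*y)$. Gronwall's inequality applied to $(x-y)^+$ gives $x\le y$. Consequently,

$$N_n(T)-N(T;M1_E,\nu_n)=\big(\Pi*(x_n-y_n)\big)(T)\to\big(\Pi*(x-y)\big)(T)\le0.$$

Thus $\limsup N_n(T)\le\Phi(T)<\alpha$, a contradiction. This proves (A1).

By (C2), inequality (A1) holds with $e^{\lambda T}$ in place of $\alpha$ for all nearby kernels. Applying it on successive intervals gives

$$N(jT)\le e^{\lambda jT}|\nu|+C'\sum_{i=0}^{j-1}e^{\lambda(j-1-i)T}\int_{iT}^{(i+1)T}u .$$

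Together with (4.1), this gives (4.3). ◁

**Proof of Lemma 2:** Group the newborns according to their ancestor in the first generation. By linearity of (2.6),

$$N(T;m,\nu)=\int\Pi(a,T)\nu(da)+\int_0^Tm(s)h_\nu(s)\,N\big(T-s;m(s+\cdot),\delta_0\big)ds .$$

Let $m=M1_E$ for a fasting set $E$, and let $|\nu|=1$ and $\lambda'>\lambda$. The first term is at most $Ce^{\lambda'T}$, and $h_\nu(s)\le Ce^{\lambda's}$. Almost every $s\in E$ is a density point of $E$, and for such $s$ the last factor is at most $\Psi(T-s)$. Hence $\Phi(T)\le C(1+T)e^{\lambda'T}$. Letting $\lambda'\downarrow\lambda$ proves the lemma. ◁

**Proof of Lemma 3:** Translate $E$ so that $l_0=0$. By iterating (E3) and using (4.1), we may replace $P$ and $p$ by large multiples so that (E3) holds with $s=0$ and $\operatorname{supp}q\subseteq[0,P]$.

By (C2) and monotonicity, there are $M'\in(0,M)$ and $h>0$, with $4h<\min_i(h_0,\,r_i-l_i,\,l_{i+1}-r_i)$, such that

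$$m\ge M'\text{ on }\bigcup_{i=0}^{p-1}[l_i+h,r_i]\quad\Longrightarrow\quad N(P;m,\nu)\ge e^{\lambda P+ph}|\nu|.\tag{A3}$$

Choose $S^*>\rho>0$ with $\mu\ge M'$ on $[S^*-\rho,S^*+\rho]$. Let $D=d$ on the intervals $[l_i,l_i+h]$ and $D=0$ elsewhere, where

$$S_{in}(1-e^{-dh})=S^* .$$

Fix any $S_{in}>S^*+\rho$ large enough that $d\le1$. Put $\eta=\rho/(2MP\|q\|_\infty)$ and $Z=\bigcup_i(r_i+4h,l_{i+1})$. Let $O\subset X$ be defined by

$$\|f\|_1>B_*,\qquad S<\rho,\qquad \int_{\{a\le P:\,-a\in Z\}}f<\eta,\qquad \int_{-l_i-2h}^{-l_i-h}f>\|f\|_1^{1/2}\quad(-p\le i<0).$$

This set is open. It is non-empty because the boundary condition can be enforced by (4.5).

Take an initial state in $O$, and write $B=\|f_0\|_1$ and $x(t)=f(t,0)$. The constants $c,C$ below do not depend on this state or on $B_*$. By (4.1) and (4.2), $cB\le\|f[t]\|_1\le CB$ on $[0,P]$. We prove by induction on $i=0,\dots,p$ that:

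* $S(l_i)<\rho$;
* $x\le\eta/(2P)$ on $Z\cap[0,l_i]$;
* $\mu(S)\ge M'$, and hence $x\ge cB$, on $[l_j+h,r_j]$ for $0\le j<i$.

These statements hold for $i=0$. Assume them for some $i<p$. We regard an initial individual of age $a$ as born at time $-a$.

By (E1), only individuals born in $Z\cap[-P,l_i]$ feed during $[l_i,r_i]$. Their mass is at most $2\eta$, so they consume at most $\rho$ in total. Solving (2.3) gives $|S-S^*|\le\rho$ on $[l_i+h,r_i]$. Thus $\mu(S)\ge M'$ there, and $x\ge cB$ because $\inf k>0$.

Let $i'$ be given by (E2). Then $-p\le i'\le i$. During $[r_i+3h,r_i+4h]$, the individuals born in $[l_{i'}+h,l_{i'}+2h]$ have mass at least $cB^{1/2}$. Their ages lie in $r_i-l_{i'}+[h,3h]$, where $q$ has a positive minimum. Hence $\langle q,f\rangle\ge cB^{1/2}$ during this interval. Since $D=0$ from $l_i+h$ until $l_{i+1}$, we obtain on $[r_i+4h,l_{i+1}]$:

$$S\le S_{in}\exp(-cB^{1/2}),\qquad x\le CB\exp(-cB^{1/2}).$$

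For large $B_*$, this completes the induction.

By (A3) and (4.2), $\|f[P]\|_1\ge e^{\lambda P}B$. The state at time $P$ also satisfies the other conditions defining $O$, the last one because $cB>(CB)^{1/2}$ for large $B_*$. Thus the period map sends $O$ into itself and multiplies the biomass by at least $e^{\lambda P}$. Together with the bound $\|f[t]\|_1\ge cB$ within each period, this gives growth at rate $\lambda$. ◁
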